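# A SHORT PROOF OF THE MINIMAX RATES FOR LINEAR FUNCTIONALS IN THE GAUSSIAN CONVOLUTION MODEL

Claude

*Autonomous unpublished manuscript*

A sample is drawn from $h=g*f_\varepsilon$, where $g$ is an unknown density and $f_\varepsilon$ is the standard Gaussian density. Matias and Taupin bounded the minimax risks, at a point and in $\mathbb L_p(\mathbb R)$ for $2\le p\le\infty$, for the derivatives of $h$ and for $\Gamma_f=(fg)*f_\varepsilon$, with $f$ polynomial or trigonometric. We give a short proof of their theorem. All the lower rates come from one family of densities, made of trigonometric polynomials times a fixed window, and from one application of the Cauchy–Schwarz inequality. For a polynomial $f$ of degree $\ell$, the $\mathbb L_p(\mathbb R)$ upper bounds assume a bound on the moment of order $2\ell$ of $g$. For trigonometric $f$, the proof also closes the logarithmic gaps between their upper and lower bounds.

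*Key words:* convolution model, Gaussian mixture, linear functionals, minimax risk, band-limited perturbation.

*2020 Mathematics Subject Classification:* 62G05, 62G07, 62G20, 62C20.

## 1. Introduction

We observe
$$Y_k=X_k+\varepsilon_k,\qquad k=1,\dots,n,$$
where the $2n$ variables on the right are independent, each $X_k$ has an unknown density $g$, and each $\varepsilon_k$ has the standard Gaussian density $f_\varepsilon$. The observations have density $h=g*f_\varepsilon$. For a known function $f$, put
$$\Gamma_f(y)=\int f(x)f_\varepsilon(y-x)g(x)\,dx .$$
The ratio $\Gamma_f(y)/h(y)=\mathbb E(f(X)\mid Y=y)$ appears in errors-in-variables regression (Taupin [17]). We treat three targets together, and write $\Gamma g$ for each of them.

- **(D)** $\Gamma g=h^{(\ell)}$, with $\ell\ge0$. In this case we set $\beta=1$.
- **(P)** $\Gamma g=\Gamma_f$, where $f$ is a real polynomial of degree $\ell\ge1$ with leading coefficient $\beta$.
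- **(T)** $\Gamma g=\Gamma_f$, where $f(x)=\sum_{|j|\le\ell}c_je^{ijx}$ is real-valued, $\ell\ge1$ and $c_\ell\ne0$.

**The estimator.** Write $u^\star(t)=\int e^{itx}u(x)\,dx$. By a kernel we mean an even function $K\in\mathbb L_2(\mathbb R)$ such that $\mathbf 1_{[-1,1]}\le K^\star\le\mathbf 1_{[-\tau,\tau]}$ for some $\tau\geq 1$. An example is $S(x)=\sin x/(\pi x)$, for which $S^\star=\mathbf 1_{[-1,1]}$. Given a cutoff $C_n$, set
$$\kappa_n(t)=K^\star(t/C_n),\qquad \varphi(t)=\mathbb E\,e^{-itY_1},\qquad \varphi_n(t)=\frac1n\sum_{k=1}^ne^{-itY_k}.$$
We use the plug-in estimator of [11, 17],
$$\widehat\Gamma_n=\Gamma\widehat g_n,\qquad \widehat g_n(x)=\frac1{2\pi}\int e^{itx+t^2/2}\kappa_n(t)\varphi_n(t)\,dt. \tag{1}$$

**Minimax risks.** Let $\mathcal G$ be the set of all probability densities on $\mathbb R$. In cases (D) and (T), let $\mathcal F=\mathcal G$. In case (P), fix any $M>0$ and let $\mathcal F=\{g\in\mathcal G;\ \int x^{2\ell}g(x)\,dx\le M\}$. For $y_0\in\mathbb R$ and $2\le p\le\infty$, define
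$$R_n(y_0)=\inf_{T_n}\sup_{g\in\mathcal F}\mathbb E^{1/2}[T_n-\Gamma g(y_0)]^2,\qquad R_{n,p}=\inf_{T_n}\sup_{g\in\mathcal F}\mathbb E\|T_n-\Gamma g\|_p,$$
where $T_n$ ranges over all estimators. Their rates will be
$$v_n=\frac{(\log n)^{(2\ell+1)/4}}{\sqrt n}\ \text{ in cases (D), (P)},\qquad v_n=\frac{e^{\ell\sqrt{\log n}}}{\sqrt n}\ \text{ in case (T)},$$
and $v_{n,p}=v_n$, except that $v_{n,\infty}=v_n\sqrt{\log\log n}$ in cases (D) and (P).

**Previous results.** Taupin [16, 17] obtained the pointwise upper bounds and the pointwise lower bound for $h$. Matias and Taupin [11] established the rates $v_n$ and $v_{n,p}$ in cases (D) and (P), under moment conditions for the $\mathbb L_p(\mathbb R)$ upper bounds in case (P). In case (T), their pointwise and uniform bounds leave gaps of order $(\log n)^{1/4}$ and $(\log n)^{3/4}$. For the global lower bounds they multiply a base density by translates of a kernel. Much of their work goes into showing that the perturbed densities are Gaussian mixtures, and into controlling the overlaps of the translates in each norm.

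Kim [7] gave another proof of the lower bound for $h$ under squared $\mathbb L_2$ loss, which Kim and Guntuboyina [8] extended to $\mathbb R^d$. It uses a Fourier identity and Cramér's inequality for Hermite polynomials, a Gaussian base of growing variance, and Assouad's lemma. Related perturbations are used by Polyanskiy and Wu [14] and Liu [10] for empirical Bayes regret. Butucea and Comte [1] and Pensky [13] study general real-valued linear functionals when $g$ lies in a smoothness class.

**Results.** We prove that $R_n(y_0)\asymp v_n$ and $R_{n,p}\asymp v_{n,p}$, $2\le p\le\infty$, in all three cases. The main simplification is in the lower bounds, which are the principal result of [11].

We perturb the density of the observations by the waves $e^{iky}\psi(y)$, where $k$ is an integer of order $\sqrt{\log n}$ and $\psi$ is a fixed band-limited window. Each wave has integral zero and is deconvolved by an explicit formula, from which positivity follows at once. To leading order, $\Gamma$ acts on the waves diagonally. Separating the hypotheses therefore needs only the orthogonality of the exponentials. For the upper bounds, Khintchine's inequality replaces Rosenthal's inequality with optimal constants.

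Several ingredients are known. Perturbations specified in the Fourier domain over a heavy-tailed base go back to Fan [3]; see also Butucea and Tsybakov [2]. Powers of $\sin x/x$ are used in [11] to build the base density. Undoing a Gaussian convolution by an imaginary Gaussian shift is classical, and was used for measurement error models by Stefanski [15]. Lemma 6.3 is the standard $\chi^2$ version of the many-hypotheses argument (see [5] and [18, Chapter 2]). The passage from finite $p$ to $p=\infty$ in the upper bound is due to Ibragimov and Hasminskii [6], and is also used in [11].

Section 2 contains the identity on which the proofs rest. The upper and lower bounds are stated in Sections 3 and 4. They are proved in Sections 5 and 6, which can be read independently. Throughout, $n$ is large, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend neither on $n$ nor on $g$.

## 2. A Fourier Identity for the Functionals

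In each case $\Gamma u(y)=\int G(x,y)u(x)\,dx$, where $G(x,y)$ equals $f_\varepsilon^{(\ell)}(y-x)$ or $f(x)f_\varepsilon(y-x)$. This defines $\Gamma u$ for every bounded or integrable complex function $u$. Below, $\varepsilon$ is a standard Gaussian variable.

**Lemma 2.1.** *Let $\sigma(y,t)=(it)^\ell$ in case* (D)*, and $\sigma(y,t)=\mathbb Ef(y+it+\varepsilon)$ in cases* (P) *and* (T)*. Then*
$$\int G(x,y)\,e^{itx+t^2/2}\,dx=e^{ity}\sigma(y,t). \tag{2}$$
*Consequently, with $e_n=\kappa_n\varphi_n-\varphi$,*
$$\widehat\Gamma_n(y)-\Gamma g(y)=\frac1{2\pi}\int e^{ity}\sigma(y,t)e_n(t)\,dt. \tag{3}$$

*Proof.* In case (D), differentiate the identity $\int f_\varepsilon(y-x)e^{itx+t^2/2}dx=e^{ity}$. In the other cases, write $f_\varepsilon(y-x)e^{itx+t^2/2}=e^{ity}f_\varepsilon(x-y-it)$ and shift the line of integration. This proves (2).

Fourier inversion of (2) gives $G(x,y)=(2\pi)^{-1}\int e^{it(y-x)-t^2/2}\sigma(y,t)\,dt$. Integrating against $g$ gives the term with $\varphi$ in (3). The term with $\kappa_n\varphi_n$ comes from (1) and (2). $\square$

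Expanding the expectation, we find in case (P) that
$$\sigma(y,t)=\beta(it)^\ell+\sum_{k\le\ell-1,\ s+k\le\ell}\alpha_{s,k}\,y^st^k \tag{4}$$
for some constants $\alpha_{s,k}$. Case (D) has the same form with all $\alpha_{s,k}=0$. In case (T),
$$\sigma(y,t)=\sum_{|j|\le\ell}c_je^{-j^2/2}e^{ijy}e^{-jt}. \tag{5}$$

## 3. Upper Bounds

In cases (D) and (P), put
$$\rho=|\beta|\big(\pi\sqrt{2\pi}\,(2\ell+1)\big)^{-1/2}.$$

**Proposition 3.1.** *Let $K=S$, $C_n=\sqrt{\log n}$ and $y_0\in\mathbb R$. Then*
$$\sup_{g\in\mathcal G}\mathbb E^{1/2}[\widehat\Gamma_n(y_0)-\Gamma g(y_0)]^2=O(v_n).$$
*In cases* (D) *and* (P) *the left-hand side is at most $(\rho+o(1))v_n$.*

**Theorem 3.1.** *Let $2\le p\le\infty$, and choose $K$ and $C_n$ as follows.*

- *In case* (D)*, $K$ is any kernel and $C_n=\sqrt{\log n}$.*
- *In case* (P)*, $K$ is a kernel with $\int x^{2\ell}K^2(x)\,dx<\infty$ and $C_n=\sqrt{\log n}$.*
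- *In case* (T)*, $K=S$ and $\log n-\frac12\log\log n\le C_n^2\le\log n$.*

*Then*
$$\sup_{g\in\mathcal F}\mathbb E\|\widehat\Gamma_n-\Gamma g\|_p=O(v_{n,p}).$$

**Remark 1.** Theorem 3.1 contains Theorems 4.1 and 4.2 and Corollary 4.1 of [11], for the same estimators. In case (P), that paper bounds the moment of order $p\ell$, and all moments when $p=\infty$ (see its Remark 4). Here the order $2\ell$ suffices for every $p$. In case (T), the factor $\sqrt{\log\log n}$ of its uniform bound disappears. The rates in Proposition 3.1 are Taupin's [17]; we do not reprove the constants depending on $g$ that accompany them in [11].

## 4. Lower Bounds

**Theorem 4.1.** *In each of the cases* (D), (P), (T)*, for every $y_0\in\mathbb R$ and every $2\le p\le\infty$,*
$$\liminf_{n\to\infty}\frac{R_n(y_0)}{v_n}>0\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{R_{n,p}}{v_{n,p}}>0 .$$

**Remark 2.** The classes in the lower bounds of [11] contain $\mathcal F$. Hence Theorem 4.1 gives Theorems 5.1 and 5.3 and Corollaries 5.1 and 5.2 of that paper. It also gives its Theorems 3.3 and 5.2 on case (T), and shows that the lower limits there are infinite.

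The remaining lower bound, Theorem 3.1 of [11], has the constant $|\beta|\{h_0(y_0)/(\pi(2\ell+1))\}^{1/2}$ for some Gaussian mixture density $h_0$. As stated, it too follows from Theorem 4.1, because $h_0(y_0)$ can be arbitrarily small. Since $h_0\le(2\pi)^{-1/2}$, the next result gives it for every $h_0$. By Proposition 3.1, the constant $\rho$ is exact.

**Proposition 4.1.** *In cases* (D) *and* (P)*, for every $y_0\in\mathbb R$,*
$$\liminf_{n\to\infty}\ v_n^{-1}\inf_{T_n}\sup_g\mathbb E^{1/2}[T_n-\Gamma g(y_0)]^2\ge\rho,$$
*where $g$ ranges over all densities with a finite moment of order $2\ell$.*

## 5. Proofs of the Upper Bounds

Write $C=C_n$. We repeatedly use
$$|\varphi(t)|\le e^{-t^2/2},\qquad \mathbb E|\varphi_n(t)-\varphi(t)|^2\le1/n. \tag{6}$$

### 5.1. Proof of Proposition 3.1

We have $\widehat\Gamma_n(y_0)=n^{-1}\sum_kW(Y_k)$, where $W(u)=(2\pi)^{-1}\int_{-C}^Ce^{it(y_0-u)}\sigma(y_0,t)\,dt$. By Plancherel's formula and $h\le(2\pi)^{-1/2}$, the variance is at most
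$$\frac1{(2\pi)^{3/2}\,n}\int_{-C}^C|\sigma(y_0,t)|^2dt .$$
By (3) and (6), the absolute bias is at most $\int_{|t|>C}|\sigma(y_0,t)|e^{-t^2/2}dt$. Under (4), these two bounds are $(\rho^2+o(1))v_n^2$ and $o(v_n)$. Under (5), they are $O(v_n^2)$ and $o(v_n)$. $\square$

### 5.2. Proof of Theorem 3.1

Put $\check u(y)=(2\pi)^{-1}\int e^{ity}u(t)\,dt$ and $\|u\|_{1,2}=\|u\|_1+\|u\|_2$. For $2\le p\le\infty$,
$$\|\check u\|_p\le\|\check u\|_\infty+\|\check u\|_2\le\|u\|_{1,2}. \tag{7}$$

*Case* (T). By (3), (5), (6) and (7),
$$\mathbb E\|\widehat\Gamma_n-\Gamma g\|_p\lesssim\mathbb E\|e^{\ell|t|}e_n\|_{1,2}\lesssim e^{\ell C}\big(n^{-1/2}+C^{-1/2}e^{-C^2/2}\big)\lesssim v_n .$$
The two terms come from $|t|\le C$ and $|t|>C$.

*Case* (D). The function $B(t)=|t|^\ell e^{-t^2/2}\mathbf 1_{|t|\ge C}$ has norms $O(C^\ell/\sqrt n)=o(v_n)$ in $\mathbb L_1$, $\mathbb L_2$ and $\mathbb L_\infty$. By (7), the bias is $o(v_n)$ in $\mathbb L_p$.

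The centered error is $\xi=n^{-1}\sum_k[H(\cdot-Y_k)-\mathbb EH(\cdot-Y_k)]$, where $H$ is the inverse Fourier transform of $(it)^\ell\kappa_n$. Thus $\|H\|_2^2\lesssim C^{2\ell+1}$. Let $p<\infty$ and let the $\eta_k$ be independent random signs. Symmetrization, followed by Khintchine's inequality $\mathbb E|\sum\eta_ku_k|^p\le(p\sum u_k^2)^{p/2}$ (see [9]) given the sample, yields
$$\mathbb E\|\xi\|_p\le2\,\mathbb E\Big\|\frac1n\sum_k\eta_kH(\cdot-Y_k)\Big\|_p\le2\sqrt{\frac pn}\ \mathbb E\|Q\|_{p/2}^{1/2},\qquad Q=\frac1n\sum_kH^2(\cdot-Y_k).$$
Here $\|Q\|_1=\|H\|_2^2$. The Fourier transform of $Q$ vanishes for $|t|>2\tau C$ and has modulus at most $\|H\|_2^2|\varphi_n|$. So, by (6),
$$\mathbb E\|Q\|_\infty\le\|H\|_2^2\int_{|t|\le2\tau C}\big(e^{-t^2/2}+n^{-1/2}\big)dt\lesssim\|H\|_2^2 .$$
Since $\|Q\|_{p/2}\le\|Q\|_1+\|Q\|_\infty$, we get $\mathbb E\|\xi\|_p\lesssim\sqrt p\,v_n$, with a constant independent of $p$.

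For the uniform norm, fix a Schwartz function $V$ with $V^\star=1$ on $[-\tau,\tau]$. Then $\xi=\xi*CV(C\,\cdot)$, and Hölder's inequality gives Nikol'skii's bound [12]
$$\|\xi\|_\infty\le(\|V\|_1+\|V\|_\infty)\,C^{1/p}\|\xi\|_p .$$
Taking $p=\log C$ gives $\mathbb E\|\xi\|_\infty\lesssim v_{n,\infty}$.

*Case* (P). The first term of (4) is covered by case (D). By (7), a term $y^st^k$ contributes at most $\|(t^ke_n)^{(s)}\|_{1,2}$ to the error. The assumption on $K$ gives $\|\kappa_n\|_2\lesssim C^{1/2}$ and $\|\kappa_n^{(j)}\|_2\lesssim1$ for $1\le j\le\ell$. The moment bound gives, for $0\le j\le\ell$,
$$\mathbb E|\varphi_n^{(j)}(t)-\varphi^{(j)}(t)|^2\le\frac{\mathbb EY_1^{2j}}n\lesssim\frac1n,\qquad|\varphi^{(j)}(t)|\lesssim(1+|t|)^je^{-t^2/2}.$$
Split $t^ke_n=t^k\kappa_n(\varphi_n-\varphi)-t^k(1-\kappa_n)\varphi$ and apply Leibniz's rule.

The $s$th derivative of the first part has expected $\mathbb L_2$-norm $O(C^{k+1/2}/\sqrt n)$. It is supported in $[-\tau C,\tau C]$, so its expected $\mathbb L_1$-norm is $O(C^{k+1}/\sqrt n)$. The $s$th derivative of the second part is bounded by a constant times $(1+\sum_{j=1}^\ell|\kappa_n^{(j)}|)B$, so its norm $\|\cdot\|_{1,2}$ is $O(C^\ell/\sqrt n)$. As $k+1\le\ell$, all these contributions are $o(v_n)$. $\square$

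## 6. Proofs of the Lower Bounds

### 6.1. Step 1: A family of densities

Let $I=[y_0,y_0+2\pi]$, with $y_0=0$ for the global risks. Fix an integer $r\ge2\ell+2$ such that $I\subset(-\pi r,\pi r)$. Let $U$ be the mean of $r$ independent uniform variables on $[-1,1]$, and define the window
$$\psi(z)=\mathbb Ee^{iUz}=\Big(\frac{\sin(z/r)}{z/r}\Big)^r,\qquad z\in\mathbb C .$$
It is positive on $I$ and has only real zeros. Both $|\sin z|$ and $|\sin z/z|$ are at most $e^{|\operatorname{Im}z|}$, so
$$|\psi(x+iv)|\lesssim e^{|v|}(1+|x|)^{-r}. \tag{8}$$

Fix a density $g_0$ with $g_0(x)\asymp(1+|x|)^{-r}$, and let $h_0=g_0*f_\varepsilon$. Since $1+|y-z|\le(1+|y|)(1+|z|)$, we have $h_0(y)\gtrsim(1+|y|)^{-r}$. Therefore
$$\psi^2(y)/h_0(y)\lesssim(1+|y|)^{-2}. \tag{9}$$

**Lemma 6.1.** *For $t\ge1$, let $q_t(x)=\mathbb E\,e^{i(t+U)x+(t+U)^2/2}$. Then*
$$q_t*f_\varepsilon(y)=e^{ity}\psi(y),\qquad\Gamma q_t(y)=\mathbb E\big[e^{i(t+U)y}\sigma(y,t+U)\big]. \tag{10}$$
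*Moreover $|q_t|\lesssim e^{(t+1)^2/2}g_0$ uniformly in $t$, and $\int q_t=0$.*

*Proof.* The identities (10) follow from (2) at the frequency $t+U$. Since $e^{s^2/2}=\mathbb Ee^{-s\varepsilon}$, we can also write
$$q_t(x)=\mathbb E\big[e^{it(x+i\varepsilon)}\psi(x+i\varepsilon)\big].$$
By (8), $|q_t(x)|\lesssim g_0(x)\,\mathbb Ee^{(t+1)|\varepsilon|}\le2e^{(t+1)^2/2}g_0(x)$. Finally, $\int q_t=\int e^{ity}\psi(y)\,dy$ is $2\pi$ times the continuous density of $U$ at $-t$, which is zero. $\square$

Let $m=\lfloor\frac12\sqrt{\log n}\rfloor-1$, so that $2m+2\le\sqrt{\log n}<2m+4$. Then $e^{(2m+1)^2/2}\le\sqrt n\,e^{-2m}$, and Lemma 6.1 gives
$$|q_t|\lesssim\sqrt n\,e^{-2m}g_0\qquad\text{for }1\le t\le2m. \tag{11}$$
For $a=(a_k)_{m<k\le2m}\in\mathbb C^m$, with Euclidean norm $|a|$, put
$$g_a=g_0+\operatorname{Re}\sum_ka_kq_k,\qquad w_a(y)=\operatorname{Re}\sum_ka_ke^{iky}.$$
Then $h_a=g_a*f_\varepsilon$ equals $h_0+\psi w_a$, and $\int_Iw_a^2=\pi|a|^2$. In case (P), we choose $g_0$ with $\int x^{2\ell}g_0\le M/2$, which is possible by rescaling.

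**Lemma 6.2.** *There is a constant $A\ge1$ such that, for large $n$ and $|a|^2\le m/n$,*
$$g_a\in\mathcal F\qquad\text{and}\qquad\int h_a^2/h_0\le1+A|a|^2 .$$

*Proof.* We have $\sum|a_k|\le\sqrt m\,|a|\le m/\sqrt n$. By (11), $|g_a-g_0|\lesssim me^{-2m}g_0$, so $0\le g_a\le2g_0$ for large $n$. As $\int g_a=1$, this shows $g_a\in\mathcal F$.

Next, $\int h_a^2/h_0=1+\int w_a^2\psi^2/h_0$. The function $w_a$ is $2\pi$-periodic, and the $2\pi$-periodization of $\psi^2/h_0$ is bounded by (9). The last integral is therefore at most a constant times $\int_Iw_a^2$. $\square$

### 6.2. Step 2: A testing inequality

From now on, $\|u\|$ stands for one of
$$|u(y_0)|,\qquad\|u\|_{\mathbb L_2(I)},\qquad\|u\|_{\mathbb L_\infty(I)},$$
and $R=\inf_{T_n}\sup_{g\in\mathcal F}\mathbb E\|T_n-\Gamma g\|$. It suffices to bound these three risks from below, because $\mathbb E|Z|\le\mathbb E^{1/2}Z^2$ and $\|u\|_{\mathbb L_2(I)}\le\sqrt{2\pi}\,\|u\|_p$ for $p\ge2$. Define the real-linear map
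$$Da=\Gamma g_a-\Gamma g_0=\operatorname{Re}\sum_ka_k\Gamma q_k .$$

**Lemma 6.3.** *Let $2\le N\le2^m$. Suppose that $N$ vectors $a^j$ in the unit ball of $\mathbb C^m$ satisfy $\|Da^j-Da^{j'}\|\ge\delta$ for $j\ne j'$. Then $R\gtrsim\delta\sqrt{(\log N)/n}$.*

*Proof.* Let $\theta=\sqrt{(\log N)/(2An)}$, so that $\theta^2\le m/n$. Let $P_j$ and $P$ be the laws of the sample under $g_{\theta a^j}$ and $g_0$. By Lemma 6.2,
$$\int(dP_j/dP)^2\,dP\le(1+A\theta^2)^n\le\sqrt N .$$
For any estimator $T_n$, the events $E_j=\{\|T_n-\Gamma g_{\theta a^j}\|<\theta\delta/2\}$ are disjoint. One of them has $P(E_j)\le1/N$, and for it the Cauchy–Schwarz inequality gives $P_j(E_j)\le N^{-1/4}\le2^{-1/4}$. The risk at $g_{\theta a^j}$ is thus at least $(1-2^{-1/4})\theta\delta/2$. $\square$

### 6.3. Step 3: Proof of Theorem 4.1

*Cases* (D) *and* (P). By (4) and (10), uniformly for $y\in I$ and $t\ge1$,
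$$\Gamma q_t(y)=\beta(it)^\ell e^{ity}\psi(y)+O(t^{\ell-1}). \tag{12}$$
To a vector $b$ of the unit ball associate $a_k=(m/(ik))^\ell b_k$. Then $|a|\le1$ and $\sum|a_k|\le\sqrt m$, so that, uniformly on $I$,
$$Da=m^\ell\big(\beta\psi w_b+O(m^{-1/2})\big).$$
Recall that $\min_I\psi>0$. Hence, if $2\le N\le 2^m$ and $N$ vectors $b^j$ of the unit ball satisfy $\|w_{b^j}-w_{b^{j'}}\|\ge d\ge\frac12$ for $j\ne j'$, Lemma 6.3 gives
$$R\gtrsim m^\ell d\sqrt{(\log N)/n}. \tag{13}$$
We apply this three times, with $m\asymp\sqrt{\log n}$.

1. *The $\mathbb L_2(I)$-norm.* Take a maximal subset of the unit ball of $\mathbb C^m$ with mutual distances at least $\frac12$. The balls of radius $\frac12$ around its points cover the unit ball, so by volume it has at least $2^{2m}$ points. Since $\|w_b\|=\sqrt\pi\,|b|$, (13) holds with $N=2^m$ and $d=\frac12$. Thus $R\gtrsim m^{\ell+1/2}/\sqrt n\asymp v_n$.

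2. *The $\mathbb L_\infty(I)$-norm.* For $0\le j<m$, let $y_j=y_0+2\pi j/m$ and $b^j_k=m^{-1/2}e^{-iky_j}$. As $k$ runs over $m$ consecutive integers, $w_{b^j}(y_{j'})=\sqrt m\,\mathbf 1_{j=j'}$. So (13) holds with $N=m$ and $d=\sqrt m$, and $R\gtrsim v_n\sqrt{\log m}\asymp v_{n,\infty}$.

3. *The value at $y_0$.* Keep only $b^0$ and $b^1$ from the previous choice. Then $N=2$ and $d=\sqrt m$, so $R\gtrsim v_n$.

*Case* (T). We use the single frequency $k=2m$. By (5) and (10),
$$\Gamma q_k(y)=\sum_{|j|\le\ell}c_je^{-j^2/2}e^{-jk}e^{i(j+k)y}\psi(y+ij).$$
The term $j=-\ell$ dominates on $I$, because $c_{-\ell}=\overline{c_\ell}\ne0$ and $\psi(y-i\ell)$ does not vanish. Hence $|\Gamma q_k|\gtrsim e^{2\ell m}$ on $I$. For each of the three choices of $\|\cdot\|$, one of $\|\operatorname{Re}\Gamma q_k\|$ and $\|\operatorname{Im}\Gamma q_k\|$ is then at least a constant times $e^{2\ell m}$.

Apply Lemma 6.3 to two vectors: $0$, and $(0,\dots,0,1)$ or $(0,\dots,0,i)$ accordingly. This gives $R\gtrsim e^{2\ell m}/\sqrt n\gtrsim v_n$, since $2m>\sqrt{\log n}-4$. $\square$

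### 6.4. Proof of Proposition 4.1

As in [11, 16], we use the van Trees inequality (Gill and Levit [4]). Take a regular model with Fisher information $\mathcal I(\theta)$, indexed by a compact interval, and a continuously differentiable prior density $\mu$ vanishing at the endpoints. Every estimator $\widehat\theta$ based on $n$ observations then satisfies
$$\int\mathbb E_\theta(\widehat\theta-\theta)^2\mu(\theta)\,d\theta\ge\Big(n\int\mathcal I\mu+\int\mu'^2/\mu\Big)^{-1}.$$

Choose now $g_0(x)$ proportional to $(1+\lambda|x-y_0|)^{-r}$, with $\lambda>0$ fixed. Put $s=\int_1^{2m}t^{2\ell}dt$ and
$$q=\operatorname{Re}\int_1^{2m}(-it)^\ell e^{-ity_0}q_t\,dt,\qquad w(y)=\operatorname{Re}\int_1^{2m}(-it)^\ell e^{it(y-y_0)}dt .$$
For $|\theta|\le n^{-1/2}$, (11) gives $|\theta q|=o(1)g_0$ uniformly. So $g_0+\theta q$ is a density with a finite moment of order $2\ell$. The observations then have density $h_0+\theta\psi w=(1+o(1))h_0$, which is affine in $\theta$ with bounded score. The target is also affine in $\theta$, and by (12) its slope is $\Gamma q(y_0)\sim\beta\psi(y_0)s$.

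Plancherel's formula gives $\int w^2=\pi s$, and an integration by parts gives $|w(y)|\le2(2m)^\ell/|y-y_0|$. Since $m^{2\ell}=o(s)$, the probability densities $w^2/(\pi s)$ concentrate at $y_0$. The function $\psi^2/h_0$ is bounded and continuous, so, uniformly in $\theta$,
$$\mathcal I(\theta)\sim\int\frac{\psi^2w^2}{h_0}\sim\frac{\pi s\,\psi^2(y_0)}{h_0(y_0)} .$$
Take $\mu(\theta)=\sqrt n\cos^2(\pi\sqrt n\,\theta/2)$, for which $\int\mu'^2/\mu=\pi^2n=o(ns)$. The minimax mean squared error is then at least
$$(1+o(1))\frac{\beta^2h_0(y_0)\,s}{\pi n}=(1+o(1))\frac{\beta^2h_0(y_0)}{\pi(2\ell+1)}\,v_n^2 .$$
Let $n\to\infty$ and then $\lambda\to\infty$. Since $h_0(y_0)\to(2\pi)^{-1/2}$, the result follows. $\square$
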